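# An Exponential Precision Hierarchy for the Neuron Count in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A threshold circuit on $n$ boolean inputs never needs more than $O(n\log n)$ bits per weight. We ask whether deep ReLU networks have a similar saturation point, beyond which more precision saves few neurons. We prove that no polynomial number of bits is such a point. There are three results, all unconditional.

(1) For every constant $K$, an explicit boolean function is computed by $O(\log n)$ neurons with $n^{O(K)}$-bit weights, but needs $n^{\Omega(1)}$ neurons with $n^K$-bit weights, at any depth. This exponential gap is the largest possible, up to the constant in the exponent.

How far does the phenomenon extend?

(2) It reaches exponential precision. Some networks with $U$ neurons and $\mathrm{poly}(U)$ inputs have no equivalent with $U^{c}$ neurons unless a weight has $2^{\Omega(U/\log U)}$ bits. Here $c$ is any prescribed constant.

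(3) It is not special to ReLU. On integer inputs, sigmoid, tanh and GELU networks of insufficient precision do barely better than random guessing.

## 1. Introduction

He & Papakonstantinou (2024) asked how weight precision affects the number of neurons in a deep ReLU network. They showed that long weights suffice to compute every boolean function with $O(2^{n/2})$ neurons of constant fan-in, where boolean circuits need about $2^n/n$ gates. This saving is quadratic, as is the saving that long weights give in memorization (Vardi et al., 2022). In both cases the long weights store a table. Can precision save more than a polynomial?

Classical results suggest that it cannot, once weights have polynomially many bits. Every threshold gate can be given $O(n\log n)$-bit weights (Muroga et al., 1961), which is tight (Håstad, 1994). Further precision therefore does not save a single gate in a threshold circuit. For piecewise linear networks of constant depth, Maass (1997) reduced real weights to polynomially many bits at a polynomial cost in size. Vardi & Shamir (2020) extended this to real-valued approximation. Li et al. (2026) bounded the weight magnitudes needed by depth-two sigmoid networks. Long weights can also be removed by adding depth in proportion to their length (Ou et al., 2024).

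We show that deep networks behave differently.

**Theorem 1 (informal).** *For every polynomial bound on the precision, some boolean function needs more than $n^{1/100}$ neurons at that precision, but only $O(\log n)$ neurons at a larger polynomial precision.*

Well below $n$ bits, such a gap is easy to obtain. One neuron with $n$-bit weights compares two $n$-bit numbers, while a communication argument shows that short integer weights require many neurons. Above $n$ bits this argument fails, because one neuron can hold the entire input. Counting fails too. By the method of Goldberg & Jerrum (1995), networks with at most $n$ neurons compute only $2^{O(n^3)}$ functions, which is fewer than the values of a single $n^4$-bit weight.

**Theorem 2 (informal).** *Exponentially many bits per weight can be necessary, even if the architecture may be changed freely and the neuron count may grow by any fixed polynomial.*

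Exponential precision is known to be necessary for point configurations in the plane (Goodman et al., 1989). Irrational weights can be necessary to fit data with a prescribed architecture (Bertschinger et al., 2023). Those constructions leave the solution no spare dimensions or neurons. Theorem 2 must handle networks in which almost all the neurons are spare.

**Theorem 3 (informal).** *On integer inputs, the lower bounds also hold for sigmoid, tanh and GELU networks, and they hold on average under an explicit distribution.*

He & Papakonstantinou asked whether precision can be traded for neurons under other activations. Theorem 3 gives an exponential trade in the setting of integer inputs.

Two remarks clarify the scope of these results.

First, the resource is precision, and no bound is placed on magnitudes. The lower bounds restrict only the weights on edges that leave the inputs. Each neuron may scale those weights by an arbitrary real number, and all remaining weights may be arbitrary reals.

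Second, the small networks of Theorem 1 can be printed in polynomial time. He & Papakonstantinou proved that networks printable in polynomial time decide exactly the languages in P. That theorem disregards factors polynomial in $n$. Theorem 1 shows that these factors can hide an exponential gap in the neuron count.

Section 2 gives definitions and Section 3 gives gadgets. Section 4 defines the hard function and builds its small network. Section 5 proves the main linear-algebraic statement. Section 6 derives Theorems 1 and 2 from it, and Section 7 derives Theorem 3.

## 2. Definitions and Notation

Logarithms are binary, $\|\cdot\|$ is the maximum norm, and $[P]$ is the truth value of a predicate $P$. We write $\sigma(u)=\max(u,0)$.

### 2.1. ReLU Networks and Other Activations

A *network* with activation $\varrho$ is a sequence of neurons. Each neuron applies $\varrho$ to its *pre-activation*, an affine function of the inputs and of the earlier neurons. Depth and fan-in are unrestricted. The network *accepts* when the last pre-activation is positive, and it *computes* the indicator of acceptance. A ReLU network has $\varrho=\sigma$. The ReLU networks that we construct output exactly $0$ or $1$.

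### 2.2. Precision

Following He & Papakonstantinou, the *length* of a reduced fraction $p/q$ is $\lceil\log(|p|+1)\rceil+\lceil\log(|q|+1)\rceil$.

**Definition 2.1.** A network has *input precision* $B$ if, for each neuron, its vector of weights on the inputs is a real multiple of a vector of rationals of length at most $B$.

Every network with weights of length at most $B$ qualifies. Clearing denominators gives the only consequence that we use.

**Fact 2.2.** *Suppose a network has $n$ inputs, at most $R$ neurons and input precision $B$. Then the span of its input weight vectors is spanned by $R$ integer vectors of norm at most $2^{nB}$.*

## 3. Gadgets for ReLU Networks

A signed number $u$ is carried by the two neurons $\sigma(u)$ and $\sigma(-u)$.

**Lemma 3.1.** *Fix positive integers $h$ and $\Gamma$. Given $u$ with $|u|\le\Gamma$ and the $t$ bits of an integer $e\ge0$, the number $2^{eh}u$ is computed by $O(t)$ neurons with integer weights of length $O(2^th+\log\Gamma)$.*

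*Proof.* For a bit $\xi$ and $|u|\le\Gamma'$,
$$\xi u=\sigma\big(u-\Gamma'(1-\xi)\big)-\sigma\big(-u-\Gamma'(1-\xi)\big).$$
Take $\Gamma'=2^{2^th}\Gamma$. For each bit $\xi_s$ of $e$, replace $u$ by $u+(2^{2^sh}-1)\xi_su$. □

**Fact 3.2.** *For every ReLU network with $U$ neurons, there are fewer than $2^U$ affine functions of the input whose signs determine acceptance. Their linear parts lie in the span of the input weight vectors.*

*Proof.* Declare each of the first $i-1$ neurons to be on (the identity) or off (zero). The $i$-th pre-activation becomes affine. Over all $i$ and all declarations this gives $2^U-1$ functions. Their signs determine the true state of each neuron in turn. □

The following standard consequence, in the spirit of Maass (1997), shows that the gap in Theorem 1 cannot be more than exponential.

**Proposition 3.3.** *A boolean function computed by $U$ ReLU neurons with real weights is computed by $O(2^U)$ neurons with integer weights of length $O(n\log n+\log U)$.*

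*Proof.* Let $H$ be one of the functions in Fact 3.2. By Muroga et al. (1961), on $\{0,1\}^n$ we have $[H>0]=[H'\ge1]$ for an affine $H'$ with $O(n\log n)$-bit integer coefficients. This bit equals $\sigma(H')-\sigma(H'-1)$. Acceptance is an OR of at most $2^U$ ANDs, each of $U$ such bits or their negations. □

## 4. A Function that Few Neurons of High Precision Compute

**Theorem 4.1 (restatement of Theorems 1 and 2).** *For all sufficiently large $n$ and every integer $1\le K\le n^{1/300}$, there is a function $f:\{0,1\}^n\to\{0,1\}$ with the following properties.*

*(a) It is computed by a ReLU network with $O(K\log(2K)\log n)$ neurons and integer weights of length $n^{O(K)}$. The network can be printed in time $n^{O(K)}$.*

*(b) Every ReLU network of input precision $n^K$ that computes it has more than $n^{1/100}$ neurons.*

Constant $K$ gives Theorem 1. For Theorem 2, fix $c\ge1$ and take $K=\lfloor n^{1/(300c)}\rfloor$. The bound $U$ in (a) then satisfies $U^c\le n^{1/100}$ and $n^K=2^{\Omega(U/\log U)}$.

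**Overview of the construction.** The input consists of a short *query* and an integer array $Y$, which is divided into blocks $0,\dots,k$. The query names a set of *null vectors*. The function must ignore these and detect one *target* vector in block $0$.

A network with $R$ neurons sees $Y$ through a space $V$ of at most $R$ linear forms. To succeed, it needs a form in $V$ that is at most $1$ on the null vectors and large on the target. Low precision bounds the entries of this form on block $k$, say by $2^A$.

There are two kinds of null vectors. *Masks* improve the bound to about $2^{A/R}$ on a small window of the block. *Ties* carry this bound from the window to the whole next block. After $k$ rounds the exponent has been divided by about $R^k$. So the form is not large on the target unless $A$ was enormous.

### 4.1. Queries and Null Vectors

From now on $R$ is a sufficiently large integer, and $k$ is an integer with $30\le k\le\sqrt R$. Put
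$$m=R^3,\quad w=R^4,\quad C=11m,\quad D=2Cw,\quad D_0=D-w,\quad E=R^{18}.$$

For $0\le i\le k$, *block* $i$ consists of the points $(i,a,b)$ with $0\le a<D$ and $0\le b<w$. There are $N=(k+1)Dw\le R^{12}$ points in all. We write $e_i(a,b)$ for the unit vectors of $\mathbb R^N$, and $v_i$ for the restriction of $v\in\mathbb R^N$ to block $i$. The *target* is $e^*=e_0(0,0)$.

For $0\le j<m$, *window* $j$ of a block consists of the positions
$$\omega_j(s,b)=(o_j+b-Cs,\ s),\qquad 0\le s,b<w,$$
where $o_j=11wj+C(w-1)$. The first coordinate is nonnegative and less than $11wm+Cw=D$, so the window lies in the block.

For a prime $p$, let
$$\Delta_p=\{l:\ 0\le l<D_0,\ p\mid l\}\cup\{D_0\}.$$

**Definition 4.2.** A *query* $q$ specifies, for each $i=1,\dots,k$:

- a window number $0\le j_i<m$;
- an integer $\tau_i\in\{4Rt+2R:\ 0\le t<R^2D\}$;
- a prime $p_i\le w/2$.

Its set $S(q)$ of *null vectors* consists, for each $i$, of the *masks*
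$$e_i(\omega_j(s,b)),\qquad j<j_i,\quad 0\le s,b<w,$$
and the *ties*
$$\sum_{l\in\Delta_{p_i}}2^{\tau_il}\,e_{i-1}(s+l,b)\;-\;e_i(\omega_{j_i}(s,b)),\qquad 0\le s,b<w.$$
A *random query* makes all its choices uniformly and independently.

We have $\tau_i<88R^{10}$, $\tau_iD\le E$ and $|S(q)|\le2N$. Every null vector has $\ell_1$-norm at most $2^{R^{19}}$.

### 4.2. The Function and Its Network

Define integers by
$$h_0=R^{100},\qquad h_1=Ch_0,\qquad h_{i+1}=Ch_i+h_{i-1}.$$
For $Y\in\mathbb Z^N$, put
$$Z_i(Y)=\sum_{a,b}2^{ah_i+bh_{i+1}}\,Y_i(a,b).$$

A bit string $x$ lists, for each $i=1,\dots,k$, six triples $(e,e',e'')$ of nonnegative $\lceil19\log R\rceil$-bit integers. Each triple stands for the power $2^{e+e'h_{i-1}+e''h_i}$. If the six powers are $P_1,\dots,P_6$, let
$$\alpha_i=P_1-P_2+P_3-P_4,\qquad \beta_i=P_5-P_6.$$
Finally, set
$$\mu_i=\alpha_1\cdots\alpha_i\,\beta_{i+1}\cdots\beta_k,\qquad \varphi_x(Y)=\sum_{i=0}^k\mu_iZ_i(Y),\qquad F(x,Y)=\big[\,2|\varphi_x(Y)|>\mu_0\,\big].$$

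**Lemma 4.3.** *On inputs with $\|Y\|\le2^{R^{70}}$, the function $F$ is computed by $O(k\log k\log R)$ ReLU neurons with integer weights of length $R^{O(k)}$.*

**Algorithm 1** The procedure $\mathrm{Sum}(l,r)$

> **Output:** $\sum_{i=l}^r\alpha_{l+1}\cdots\alpha_i\,\beta_{i+1}\cdots\beta_r\,Z_i(Y)$
>
> **if** $l=r$ **then return** $Z_l(Y)$
>
> $c:=\lfloor(l+r)/2\rfloor$
>
> **return** $\beta_{c+1}\cdots\beta_r\cdot\mathrm{Sum}(l,c)+\alpha_{l+1}\cdots\alpha_{c+1}\cdot\mathrm{Sum}(c+1,r)$

*Proof.* By Lemma 3.1, multiplying a number by one $\alpha_i$ or $\beta_i$ costs $O(\log R)$ neurons. Algorithm 1 computes $\varphi_x(Y)=\mathrm{Sum}(0,k)$ with $O(k\log k)$ such multiplications. Another $k$ give $\mu_0$. The number $u=2|\varphi_x(Y)|-\mu_0$ is an integer, so $F=\sigma(u)-\sigma(u-1)$. Since $h_{k+1}=R^{O(k)}$, all intermediate values and weights have length $R^{O(k)}$. □

**Lemma 4.4.** *Every query $q$ has an encoding $x=x(q)$ for which $\mu_0>0$, $\varphi_x(e^*)=\mu_0$, and*
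$$0\le\varphi_x(g)\le2^{-h_0}\mu_0\qquad\text{for all }g\in S(q).$$

*Proof.* Fix $i$, and write $p=p_i$, $o=o_{j_i}$ and $z=2^{\tau_i+h_{i-1}}$. Let $\lambda_i=\sum_{l\in\Delta_p}z^l$. Choose the six powers so that
$$\alpha_i=z^{D_0+p}-z^{D_0}+z^{p\lceil D_0/p\rceil}-1=(z^p-1)\lambda_i,\qquad \beta_i=(z^p-1)2^{oh_i}.$$
The entries of the triples are at most $E$, so they fit. All the $\mu_i$ are positive, and
$$\mu_i2^{oh_i}=\mu_{i-1}\lambda_i. \tag{1}$$
Clearly $\varphi_x(e^*)=\mu_0$. Because $h_{i+1}-Ch_i=h_{i-1}$,
$$\varphi_x\big(e_i(\omega_j(s,b))\big)=\mu_i\,2^{o_jh_i}\,2^{sh_{i-1}+bh_i}. \tag{2}$$
The sum appearing in a tie has value $\mu_{i-1}\lambda_i2^{sh_{i-1}+bh_i}$. By (1) and (2), $\varphi_x$ vanishes on every tie.

For a mask we have $o_j\le o-11w$. By (1) and (2), its value is at most
$$\mu_{i-1}\lambda_i2^{-9wh_i}\le\mu_0\,\lambda_1\cdots\lambda_i\,2^{-9wh_i}.$$
Now $\lambda_i\le z^D\le2^{2Dh_{i-1}}$ and $h_0+\dots+h_{i-1}\le2h_i/C$. Hence $\lambda_1\cdots\lambda_i\le2^{4Dh_i/C}=2^{8wh_i}$. The value of the mask is therefore at most $2^{-wh_i}\mu_0\le2^{-h_0}\mu_0$. □

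## 5. Few Linear Forms of Low Precision Cannot Isolate the Target

**Theorem 5.1.** *Let $V\subseteq\mathbb R^N$ be spanned by $R$ integer vectors of norm at most $2^{R^{k-2}}$, and put $\Lambda_0=2^{R^{16}}$. With probability at least $1-3k/R$ over a random query $q$,*
$$|\langle v,e^*\rangle|\le\Lambda_0\max_{g\in S(q)}|\langle v,g\rangle|\qquad\text{for all }v\in V. \tag{3}$$

We may assume $V\ne\{0\}$. The lemmas of this section use only that $\dim V\le R$.

### 5.1. Masks Shrink the Range

The first lemma is a volume argument of the kind used for linear bandits (Dani et al., 2008). A *body* is a compact convex subset of $V$ that is symmetric about the origin and has nonempty interior in $V$.

**Lemma 5.2.** *Let $\Omega$ be a body on which $\|v_i\|\le2^A$, where $A>0$. Let $\Omega_j$ consist of the $v\in\Omega$ whose entries on windows $0,\dots,j-1$ of block $i$ lie in $[-1,1]$. For all but a $1/R$ fraction of the $j<m$, every $v\in\Omega_j$ is bounded by $2^{A/R+R+1}$ on window $j$.*

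*Proof.* We have $\Omega=\Omega_0\supseteq\dots\supseteq\Omega_m\supseteq2^{-A}\Omega$. So the nonnegative numbers $\log(\operatorname{vol}\Omega_j/\operatorname{vol}\Omega_{j+1})$ sum to at most $RA$. At most $R^2=m/R$ of them exceed $A/R$. Take any other $j$.

Suppose that $v\in\Omega_j$ has an entry of absolute value $M>0$ on window $j$. By convexity, the sets
$$\tfrac12\Omega_{j+1}+\tfrac tM\,v,\qquad t=0,1,\dots,\lfloor M/2\rfloor,$$
lie in $\Omega_j$. That entry takes values in $[-\frac12,\frac12]$ on $\frac12\Omega_{j+1}$, so these sets have disjoint interiors. Comparing volumes gives $(M/2)2^{-R}\le2^{A/R}$. □

### 5.2. Ties Carry the Bound to a Whole Block

The ties test only $w^2$ linear combinations of the $Dw$ entries of a block. We show that these control the entire block, for all $v\in V$ at once. The idea is related to the rank condenser of Gabizon & Raz (2008). Here we also need a quantitative bound, and the combinations must be translates of one another so that Lemma 4.4 holds.

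Fix a block $i$. Given $\tau$, write $\tilde v(a,b)=2^{\tau a}v_i(a,b)$.

**Lemma 5.3.** *For all but a $1/R$ fraction of the allowed $\tau$, there is a set $I\subseteq\{0,\dots,D-1\}$ with $|I|\le R$ such that*
$$|\tilde v(a,b)|\le R\,2^{-2R}\|\tilde v\|\qquad\text{for all }v\in V,\ a\notin I\text{ and all }b.$$

*Proof.* Let the restriction of $V$ to the block have dimension $r$. We may assume $r\ge1$. Write a basis as the rows of a matrix. For each set $J$ of $r$ columns with nonzero minor $\det_J$, consider the line
$$\ell_J(\tau)=\log|\det\nolimits_J|+\tau\sum_{(a,b)\in J}a.$$
This is the logarithm of the absolute value of that minor after column $(a,b)$ is scaled by $2^{\tau a}$.

The slopes are integers in $[0,RD)$, so the upper envelope of the lines has fewer than $RD$ breakpoints. The allowed $\tau$ are the midpoints of $R^2D$ disjoint open intervals of length $4R$. All but a $1/R$ fraction of these intervals contain no breakpoint.

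Take such an interval, with midpoint $\tau$, and let $\ell_J$ be the envelope on it. If $\ell_{J'}$ has a different slope, comparison at the two endpoints gives $\ell_{J'}(\tau)\le\ell_J(\tau)-2R$.

Let $I$ be the set of first coordinates of the positions in $J$, and let $a\notin I$. Exchanging any element of $J$ for $(a,b)$ changes the slope. By Cramer's rule, $\tilde v(a,b)$ is therefore a combination of the $r$ entries of $\tilde v$ on $J$, with coefficients at most $2^{-2R}$ in absolute value. □

**Lemma 5.4.** *Let $I\subseteq\{0,\dots,D-1\}$ have at most $R$ elements. For all but a $1/R$ fraction of the primes $p\le w/2$, every $u\in\mathbb R^D$ supported on $I$ satisfies*
$$\|u\|\le2^R\max_{0\le s<w}\Big|\sum_{l\in\Delta_p}u(s+l)\Big|.$$

*Proof.* Discard each prime that divides a nonzero number of the form $a'-a$ or $a'-a-D_0$, with $a,a'\in I$. This removes $O(R^2\log R)$ of the $\Omega(R^4/\log R)$ primes. Let $p$ be a remaining prime.

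We order $I$ so that each $a\in I$ lies in a set $s+\Delta_p$, with $0\le s<w$, whose other elements of $I$ all precede $a$.

- First come the $a$ with $p\le a<D_0+p$. Take $s=a\bmod p$ if $a<D_0$, and $s=p+(a\bmod p)$ otherwise. Then $a-s$ is a multiple of $p$ strictly between $0$ and $D_0$. Any other $a'\in s+\Delta_p$ either is congruent to $a$ modulo $p$, or equals $s+D_0$. In the latter case $a'-a-D_0=s-a$ is a nonzero multiple of $p$. In both cases $a'\notin I$.
- Next come the $a<p$. Take $s=a$. All other elements of $s+\Delta_p$ lie in $[p,D_0+p)$.
- Last come the $a\ge D_0+p$, in increasing order. Take $s=a-D_0$. All other elements of $s+\Delta_p$ are smaller than $a$.

Let $T$ be the maximum in the statement. By induction, the value of $u$ at the $t$-th element of $I$ is at most $2^{t-1}T$ in absolute value. □

**Lemma 5.5.** *With probability at least $1-2/R$ over $\tau$ and $p$, every $v\in V$ satisfies*
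$$\|v_i\|\le2^{R+1+\tau w}\max_{0\le s,b<w}\Big|\sum_{l\in\Delta_p}2^{\tau l}v_i(s+l,b)\Big|.$$

*Proof.* Take $\tau$ and $I$ from Lemma 5.3, and then $p$ from Lemma 5.4. Let $T$ be the maximum above, so that $|\sum_l\tilde v(s+l,b)|\le2^{\tau w}T$.

The terms with $s+l\notin I$ contribute at most $DR2^{-2R}\|\tilde v\|$ to this sum. Moreover, if $\tilde v\ne0$, its largest entry has first coordinate in $I$. Apply Lemma 5.4, for each $b$, to the part of $\tilde v(\cdot,b)$ supported on $I$. This gives
$$\|\tilde v\|\le2^{R+\tau w}T+DR2^{-R}\|\tilde v\|.$$
The lemma follows, since $DR2^{-R}\le\frac12$ and $\|v_i\|\le\|\tilde v\|$. □

### 5.3. The Descent

*Proof of Theorem 5.1.* Let $\Omega^{(k)}=\{v\in V:\|v\|\le2^{R^k}\}$. Obtain $\Omega^{(i-1)}$ from $\Omega^{(i)}$ by imposing $|\langle v,g\rangle|\le1$ for the masks and ties $g$ of index $i$. Put $A_i=R^i+2R^{15}$. We show by downward induction that
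$$\|v_i\|\le2^{A_i}\qquad\text{for all }v\in\Omega^{(i)}, \tag{4}$$
where each step fails with probability at most $3/R$.

The case $i=k$ is immediate. Suppose (4) holds for some $i\ge1$. The body $\Omega^{(i)}$ does not depend on $(j_i,\tau_i,p_i)$. So, with probability at least $1-3/R$, Lemma 5.2 applies to block $i$ and Lemma 5.5 applies to block $i-1$.

Let $v\in\Omega^{(i-1)}$. By the masks, $v$ is bounded by $2^{A_i/R+R+1}$ on window $j_i$ of block $i$. By the ties, the sums in Lemma 5.5 are at most twice this bound. Hence $\|v_{i-1}\|$ is at most $2$ raised to the power
$$A_i/R+2R+3+\tau_iw\ \le\ A_i/R+R^{15}\ \le\ A_{i-1}.$$
This completes the induction. In particular, $|\langle v,e^*\rangle|\le2^{A_0}<\Lambda_0$ on $\Omega^{(0)}$.

It remains to use the precision. If (3) fails, then after scaling some $v\in V$ satisfies
$$\langle v,e^*\rangle=\Lambda_0,\qquad|\langle v,g\rangle|\le1\quad\text{for all }g\in S(q). \tag{5}$$
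Put $\Gamma=2^{R^{k-2}}$, and express $v$ through the $R$ spanning vectors. Then (5) becomes a feasible linear system in $R$ unknowns, with integer data bounded by $\Gamma^2$. Cramer's rule, applied to a minimal face, gives a solution of norm at most $R!\,\Gamma^{2R}$. The corresponding $v$ satisfies (5) and has
$$\|v\|\le R\,\Gamma\cdot R!\,\Gamma^{2R}\le\Gamma^{4R}\le2^{R^k}.$$
So $v\in\Omega^{(0)}$, which is a contradiction. □

## 6. The Lower Bound Holds on Boolean Inputs

We now encode $Y$ by bits. A network need not weight these bits by their place values, and it may exploit the discreteness of the cube. We deal with both issues by using many copies of the input.

Given $n$ and $K$, set
$$R=\lfloor n^{1/100}\rfloor,\quad k=101K+103,\quad Q=R^{65},\quad L=2R^{32},\quad\Lambda=2^{R^{19}}.$$
For large $n$ we have $30\le k\le\sqrt R$ and $2n^{K+1}\le R^{k-2}$.

Let $X$ be the following set of *atoms*, each with a value in $\mathbb Z^N$:

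- for each point $\pi$, each $0\le t\le E$ and each $\iota\in\{0,1\}$, an atom $(\pi,t,\iota)$ of value $2^te_\pi$;
- $R+1$ *spare* atoms, each of value $e^*$.

Then $|X|\le3R^{30}$. We identify atoms with the unit vectors of $\mathbb R^X$ and extend the value map $\mathrm{val}$ linearly. For arrays $y,y'\in\{0,1\}^{X\times Q}$ with columns $y_c,y'_c$, define
$$f(x,y,y')=F\Big(x,\ \sum_{c=1}^Q2^c\,\mathrm{val}(y_c-y'_c)\Big).$$
This uses fewer than $n$ bits, and the remaining input bits are ignored.

*Proof of Theorem 4.1(a).* The second argument of $F$ is an integer linear function of the input, of norm at most $2^{R^{70}}$. Substitute it into the network of Lemma 4.3. Every weight is given by an explicit formula and can be computed in time $n^{O(K)}$. □

For part (b) we need a perturbation that is small for many linear forms at once. Call $a\in\mathbb R^Q$ *rich* if it has $L$ coordinates whose $2^L$ subset sums pairwise differ by more than $2$. The next proof combines dissociated sets, as in inverse Littlewood–Offord theory (Tao & Vu, 2009), with a barycentric spanner (Awerbuch & Kleinberg, 2008).

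**Lemma 6.1.** *Let $W\subseteq\mathbb R^Q$ be a subspace of dimension at most $R^{32}$. There is a nonzero $\delta\in\{-1,0,1\}^Q$ such that every $a\in W$ with $|\langle a,\delta\rangle|\ge1/\Lambda$ is rich.*

*Proof.* Suppose not. For each nonzero $\delta$, choose $a_\delta\in W$ that is not rich and has $|\langle a_\delta,\delta\rangle|\ge1/\Lambda$. Among these finitely many vectors, choose a basis $a^1,\dots,a^\rho$ of their span with maximum volume. By Cramer's rule, each $a_\delta$ is a combination of this basis with coefficients in $[-1,1]$.

Let $a$ be any vector that is not rich. Take a maximal set of coordinates whose subset sums pairwise differ by more than $2$. It has fewer than $L$ elements. By maximality, every coordinate of $a$ is within $2$ of a $\{-1,0,1\}$-combination of them. So the numbers $\langle a,z\rangle$, for $z\in\{0,1\}^Q$, are covered by $(2Q+1)^L$ intervals of length $4Q$. They are therefore covered by $(2Q+1)^L\cdot5Q\rho\Lambda$ intervals of length less than $1/(\rho\Lambda)$.

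Apply this to $a^1,\dots,a^\rho$. Since
$$\big((2Q+1)^L\cdot5Q\rho\Lambda\big)^\rho=2^{O(R^{64}\log R)}<2^Q,$$
two distinct $z,z'\in\{0,1\}^Q$ satisfy $|\langle a^t,z-z'\rangle|<1/(\rho\Lambda)$ for all $t$. For $\delta=z-z'$ we obtain $|\langle a_\delta,\delta\rangle|<1/\Lambda$, a contradiction. □

*Proof of Theorem 4.1(b).* Suppose that a network with at most $R$ neurons and input precision $n^K$ computes $f$. Set the ignored bits to zero. Let $\mathcal U\subseteq\mathbb R^{X\times Q}$ be the span of the neurons' weight vectors on $y$.

**Step 1: the perturbation and the query.** Let $W$ be spanned by the rows $u(\kappa,\cdot)$, for $u\in\mathcal U$ and $\kappa\in X$. Then $\dim W\le R|X|\le R^{32}$. Take $\delta$ from Lemma 6.1. For $u\in\mathcal U$, define $\psi_u\in\mathbb R^X$ and $v_u\in\mathbb R^N$ by
$$\psi_u(\kappa)=\sum_c\delta_c\,u(\kappa,c),\qquad v_u(\pi)=\psi_u(\pi,0,0).$$
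By Fact 2.2, the space $V=\{v_u:u\in\mathcal U\}$ is spanned by $R$ integer vectors of norm at most $Q2^{n^{K+1}}\le2^{R^{k-2}}$. Theorem 5.1 gives a query $q$ that satisfies (3). Fix $x=x(q)$.

The $R+1$ functionals $u\mapsto\psi_u(\kappa)$, for spare $\kappa$, are linearly dependent. Let $\kappa^*$ have the largest coefficient, in absolute value, in one dependency. Then $\psi_u(\kappa^*)$ is a combination of the values of $\psi_u$ at the other spare atoms, with coefficients in $[-1,1]$.

**Step 2: boolean null vectors.** Let $\mathcal G\subseteq\{-1,0,1\}^X$ consist of:

- all $(\pi,t,1)-(\pi,t,0)$;
- all $(\pi,t+1,0)-(\pi,t,0)-(\pi,t,1)$ with $t<E$;
- all $\kappa-(\pi^*,0,0)$, where $\kappa\ne\kappa^*$ is spare and $\pi^*$ is the point of the target;
- for each $g\in S(q)$, the vector obtained by replacing each term $\pm2^te_\pi$ of $g$ by $\pm(\pi,t,0)$.

We have $|\mathcal G|\le R^{31}$. No member of $\mathcal G$ involves $\kappa^*$, and each member has its value in $S(q)\cup\{0\}$. We claim that
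$$|\psi_u(\kappa^*)|\le\Lambda\max_{\gamma\in\mathcal G}|\langle\psi_u,\gamma\rangle|\qquad\text{for all }u\in\mathcal U. \tag{6}$$

By homogeneity, it suffices to show $|\psi_u(\kappa^*)|\le\Lambda$ whenever the maximum is at most $1$. The first two families give $|\psi_u(\pi,t,0)-2^tv_u(\pi)|\le2^{t+1}-2$, by induction on $t$. The fourth then gives $|\langle v_u,g\rangle|\le N2^{E+2}$ for all $g\in S(q)$. By (3), the third family and the choice of $\kappa^*$,
$$|\psi_u(\kappa^*)|\le R\,(1+\Lambda_0N2^{E+2})\le\Lambda.$$

**Step 3: two inputs with different answers.** For each $c$, choose $\gamma_c\in\mathcal G$ and $z_c\in\{0,1\}$, uniformly and independently. Let $\gamma_c^-$ be the indicator of the negative entries of $\gamma_c$. Put
$$y'_c=\gamma_c^-+[\delta_c=-1]\,\kappa^*,\qquad y_c=y'_c+z_c\gamma_c,\qquad\hat y_c=y_c+\delta_c\kappa^*.$$
All three arrays are boolean.

On the input $(x,y,y')$, Lemma 4.4 shows that $\varphi_x$ lies between $0$ and $2^{Q+1-h_0}\mu_0\le\mu_0/4$. Replacing $y$ by $\hat y$ adds $\mu_0\sum_c2^c\delta_c$, a nonzero integer multiple of $\mu_0$. So, for every outcome,
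$$f(x,y,y')=0\qquad\text{and}\qquad f(x,\hat y,y')=1.$$

**Step 4: the network confuses them.** Let $H$ be an affine function from Fact 3.2, and let $u\in\mathcal U$ be its linear part in $y$. Replacing $y$ by $\hat y$ changes $H$ by $\psi_u(\kappa^*)$. If this is zero, the sign of $H$ is unchanged. Otherwise, scale $H$ so that $|\psi_u(\kappa^*)|=1$. Its sign can then change only if $|H(x,y,y')|\le1$.

By (6), some $\gamma\in\mathcal G$ has $|\langle\psi_u,\gamma\rangle|\ge1/\Lambda$. Define $a\in W$ by $a_c=\langle u(\cdot,c),\gamma\rangle$. Then $\langle a,\delta\rangle=\langle\psi_u,\gamma\rangle$, so $a$ is rich. Let $J$ be a set of $L$ coordinates witnessing this, and let $J'=\{c\in J:\gamma_c=\gamma\}$.

Condition on all the $\gamma_c$, and on the $z_c$ with $c\notin J'$. Then $H(x,y,y')$ takes $2^{|J'|}$ equally likely values, which pairwise differ by more than $2$. At most one of them lies in $[-1,1]$. So the sign of $H$ changes with probability at most
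$$\mathbb E\,2^{-|J'|}=\Big(1-\frac1{2|\mathcal G|}\Big)^L\le e^{-R}.$$

There are fewer than $2^R$ functions $H$, so for some outcome none of them changes sign. The network then gives the same answer on both inputs, contradicting Step 3. □

## 7. Smooth Activations Obey the Same Lower Bound, on Average

Let $R$ and $k$ be as in Section 4.1. The network now receives the bits of $x$ and the integer entries of $Y$, which is at most $R^{13}$ inputs in all.

Put $M=2^{R^{17}}$. The distribution $\mathcal D$ draws a random query $q$, a uniform bit $\theta$, and independent uniform integers $0\le t_g<M$ for $g\in S(q)$. It outputs
$$x=x(q),\qquad Y=\theta e^*+\sum_{g\in S(q)}t_g\,g.$$
Each entry of $Y$ has at most $R^{19}$ bits. By Lemma 4.4, $F(x,Y)=\theta$.

**Theorem 7.1 (restatement of Theorem 3).** *Let the activation be ReLU, sigmoid, tanh or GELU.*

*(a) Some network with $O(k\log k\log R)$ neurons and real weights computes $F$ on the support of $\mathcal D$.*

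*(b) Every network with at most $R$ neurons and input precision $R^{k-15}$ agrees with $F$ with probability at most $\frac12+\frac2{\sqrt R}$ under $\mathcal D$.*

The lower bound uses only the following property of the activations.

**Lemma 7.2.** *Along any line in the input space, acceptance by such a network with at most $R$ neurons is locally constant outside at most $2^{R^3}$ points.*

*Proof.* For ReLU this follows from Fact 3.2.

For the other activations we use a theorem of Khovanskii (1991), in the form given by Gabrielov & Vorobjov (2004). Let $f_1,\dots,f_r$ be analytic on $\mathbb R$, and suppose each $f_i'(t)$ is a polynomial of degree at most $d_1$ in $t,f_1,\dots,f_i$. Then a polynomial of degree at most $d_2$ in $t,f_1,\dots,f_r$ either vanishes identically or has at most $2^{r(r-1)/2+1}d_2(d_1+d_2)^r$ zeros.

For sigmoid and tanh, let the $f_i$ be the neuron values along the line. For GELU, take the Gaussian density and the Gaussian distribution function of each pre-activation in turn. The chain rule gives $r\le2R$ and $d_1=O(R^2)$. The last pre-activation has degree $d_2\le R$. So it vanishes identically or has $2^{O(R^2)}$ zeros. □

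*Proof of Theorem 7.1.* (a) On any bounded interval, ReLU is approximated uniformly to any accuracy by six neurons of any of these activations, followed by an affine map (Zhang et al., 2024, Theorem 1). Substitute sufficiently accurate approximations into the network of Lemma 4.3, and compare the output with $\frac12$.

(b) Let $A$ be the matrix of weights on $Y$. For fixed $x$, the network depends on $Y$ only through $AY$. By Fact 2.2 and Theorem 5.1, the row space of $A$ satisfies (3), except with probability $3k/R\le3/\sqrt R$.

Fix a query for which (3) holds. By the separating hyperplane theorem,
$$Ae^*=\sum_{g\in S(q)}c_g\,Ag\qquad\text{with all }|c_g|\le\Lambda_0.$$
So changing $\theta$ from $0$ to $1$ has the same effect on the network as replacing every $t_g$ by the real number $t_g+c_g$.

Make these replacements one at a time. By Lemma 7.2, each one changes the answer with probability at most $2^{R^3}(\Lambda_0+1)/M$. There are at most $2N$ replacements. Hence the acceptance probabilities for $\theta=0$ and $\theta=1$ differ by at most $1/R$. The probability of a correct answer is thus at most
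$$\frac12+\frac3{2\sqrt R}+\frac1{2R}\le\frac12+\frac2{\sqrt R}.\qquad\square$$

## 8. Open Questions

1. Our lower bound on the neuron count is sublinear in $n$, and the exponent $1/100$ is not optimized. Can it be raised to $n^{1-o(1)}$?
2. The gap concerns neurons, and the small networks still have polynomially many edges. Do polynomial-size ReLU networks with real weights compute any function outside P/poly? Our results do not decide this.
3. Definition 2.1 gives each neuron one free scale. Does the hierarchy survive if every weight has its own unbounded exponent, so that only significant digits are counted?
4. Does Theorem 4.1(b) hold for sigmoid networks on boolean inputs? Section 6 relies on piecewise linearity, while Section 7 relies on integer inputs.

## Impact Statement

This work is theoretical. Its hard functions are constructed for the proofs, and it makes no claim about the precision that trained models need in practice.
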